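# The Price of Balance for Multi-Target Hyperrectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction hyperrectangle is balanced if its $p$ intervals have the same marginal coverage. Sampson and Chan (2024) showed that, for independent errors, balance minimizes the sum of the marginal coverage rates at a given joint coverage. We determine how far this optimality extends. We define the price of balance as the factor by which an unrestricted hyperrectangle can exceed the best balanced one in total marginal miscoverage, at a fixed joint coverage above one half. The price is 1 for equicorrelated Gaussian errors with nonnegative correlation, but it can be of order $p$ for mixtures of i.i.d. errors. For stationary errors with a Gaussian copula, its worst-case value is $p^{1/3+o(1)}$. We also find the second-order term and the sharp trade-off between the two totals. When the Gaussian correlations are bounded in absolute value by $\rho$, we find the exact worst-case exponent, with and without stationarity, and show that the worst-case price tends to 1 if and only if $\rho\log p\to0$.

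## 1 Introduction

We study the cost of treating all components of a $p$-dimensional response equally. Fix a covariate value $\boldsymbol x$ and the data used for training and calibration, and let $\mathbb P$ be the law of a new response $\boldsymbol Y$ at $\boldsymbol x$. A hyperrectangle is a product $R=\prod_{j=1}^pR_j$ of intervals, which may be unbounded. We call it *valid* if

$$\mathbb P(\boldsymbol Y\in R)\ge1-\alpha ,$$

and *balanced* if the marginal miscoverage rates $\eta_j=\mathbb P(Y_j\notin R_j)$ are all equal.

Balance is a classical requirement for simultaneous confidence sets (Beran, 1988). Sampson and Chan (2024) brought it to conformal prediction. Their hyperrectangles are asymptotically balanced when the fitted models are consistent and the errors share one distribution up to scale, which they call the ICED assumption. Timans et al. (2025) and Wen et al. (2025) use ranks and empirical distribution functions to put all dimensions at a common level. Sun and Yu (2024) follow a different principle: they minimize the sum of the marginal coverage rates subject to joint coverage. Wen et al. (2025) point out, and show numerically, that this objective need not give balance.

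Sampson and Chan (2024, Section 5) connect the two principles. If the components are i.i.d. given the covariates, the inequality of arithmetic and geometric means shows that a balanced hyperrectangle minimizes the sum. This is their theoretical argument that balance is efficient as well as fair. They go on to discuss components that are i.i.d. only given an unobserved variable, and their simulations use correlated errors. The optimality statement, however, is proved under independence alone.

Suppose that the response is a long stretch of a stationary Gaussian time series. The dependence looks the same at every time point, so one might expect equal coverage rates to be optimal up to a constant. We show that they can miss the optimal total miscoverage by a factor of $p^{1/3+o(1)}$, and never by more. We know of no earlier result that quantifies this gap. The table lists the worst-case factor in each setting that we consider, for fixed $\alpha<1/2$.

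| Dependence between dimensions | Worst-case price of balance |
|---|---|
| Independent (Sampson and Chan, 2024) | $1$ |
| Gaussian, common correlation $\rho\ge0$ | $1$ |
| Stationary Gaussian | $p^{1/3+o(1)}$ |
| Stationary Gaussian, correlations in $[-\rho,\rho]$, fixed $\rho\le2/3$ | $p^{\theta(\rho)+o(1)}$, with $\theta$ given in (3) |
| Gaussian, correlations in $[-\rho,\rho]$, fixed $\rho$ | $p^{\rho+o(1)}$ |
| i.i.d. given an unobserved variable | order $p$ |

These are statements about the distribution itself, so no amount of training data removes the gap. Our upper bound for stationary errors uses a tail estimate for Gaussian maxima that was conjectured by Ding et al. (2015) and proved by Chen (2026).

Section 2 gives the definitions. Sections 3, 4 and 5 treat exchangeable errors, stationary errors and bounded correlations. Section 6 compares the criterion with volume, and Section 7 concludes. The proofs are in the Appendix.

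## 2 The Price of Balance

Throughout, $p\ge3$, the marginal distributions are continuous, and $\alpha\in(0,1/2)$ is fixed. We write $\bar\Phi=1-\Phi$ for the standard Normal tail and set $z=\bar\Phi^{-1}(\alpha)>0$. Limits are taken as $p\to\infty$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\alpha$ and on parameters that are declared fixed.

The *total miscoverage* of $R$ is $M(R)=\sum_j\eta_j$. The marginal coverage rates sum to $p-M(R)$, so minimizing their sum means maximizing $M(R)$.

**Definition 1** (Price of Balance). *Let $M_{\rm opt}$ be the supremum of $M(R)$ over valid hyperrectangles, and let $M_{\rm bal}$ be its supremum over valid balanced hyperrectangles. The price of balance is $\Pi=M_{\rm opt}/M_{\rm bal}$.*

A Bonferroni correction gives $M_{\rm bal}\ge\alpha$, and validity forces $\eta_j\le\alpha$. Hence $1\le\Pi\le p$. We use two assumptions.

**Assumption GC** (Gaussian copula): $Y_j=h_j(Z_j)$, where each $h_j$ is continuous and strictly increasing, and $\boldsymbol Z$ is a centered Gaussian vector with unit variances and correlation matrix $\Sigma$.

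**Assumption S** (stationarity): Either $\Sigma_{ij}$ depends only on $|i-j|$, or $\Sigma$ is invariant under a transitive group of permutations of the dimensions.

Under GC, intervals for $Y_j$ correspond to intervals for $Z_j$, so we may take $\boldsymbol Y=\boldsymbol Z$. The upper bounds therefore do not need ICED. All of our examples satisfy it.

Our main example is the *seasonal model* with period $L$ and correlation $\rho$,

$$Z_j=\sqrt\rho\;U_{j\bmod L}+\sqrt{1-\rho}\;W_j,\qquad j=1,\dots,p, \tag{1}$$

where the $U$'s and $W$'s are independent standard Normal variables. It satisfies GC and S. We call each residue class modulo $L$ a season. In statistical physics, (1) is the two-level generalized random energy model of Derrida (1985).

## 3 Exchangeable Errors

We begin with the exchangeable errors discussed by Sampson and Chan.

**Theorem 2.**

*(a) Under GC, if $\Sigma_{ij}=\rho\in[0,1]$ for all $i\ne j$, then $\Pi=1$. The optimum is attained by a product of identical half-lines for $\boldsymbol Z$.*

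*(b) For every $p\ge8/\alpha$ there is a response whose components are i.i.d. given a binary latent variable, with a positive marginal density on $(0,3)$, such that $\Pi\ge\alpha^2p/18$.*

Part (a) is a short consequence of a theorem of Isaksson and Mossel (2012). Part (b) shows that exchangeability alone allows the largest possible order of the price.

## 4 Stationary Errors

The main results concern stationary errors. The first describes how large $M_{\rm opt}$ can be for a given $M_{\rm bal}$. Write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

**Theorem 3.**

*(a) Under GC and S,*

$$2\sqrt{\log_+M_{\rm opt}}\;\le\;\sqrt{\log p}+\sqrt{\log_+M_{\rm bal}}+C\sqrt{\log\log p}. \tag{2}$$

*(b) Fix $\beta\in[0,1)$. The seasonal model with $\rho=(1+\beta)/2$ and $L=\lceil p^{(1-\beta)/2}\rceil$ has*

$$M_{\rm bal}=p^{\beta^2+o(1)},\qquad M_{\rm opt}=p^{(1+\beta)^2/4+o(1)} .$$

*Thus (2) is sharp to leading order for every such $\beta$.*

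At $\beta=0$, no balanced hyperrectangle improves on Bonferroni by a power of $p$, while an unbalanced one improves on it by $p^{1/4+o(1)}$. The gap between the exponents is widest at $\beta=1/3$, where they are $1/9$ and $4/9$. The next result gives the worst case up to a power of $\log p$.

**Theorem 4.** *The supremum of $\Pi$ over all $p$-dimensional distributions satisfying GC and S is*

$$p^{1/3}\exp\Big\{-(2/3)^{3/2}\,z\sqrt{\log p}+O(\log\log p)\Big\}.$$

*The seasonal model with $\rho=2/3$ and $L=\lceil p^{1/3}\rceil$ has a price of this form.*

In this model, the errors within a season rise and fall together. A hyperrectangle that restricts only one season can give each of its roughly $p^{2/3}$ intervals a miscoverage rate of about $p^{-2/9}$. A balanced hyperrectangle must allow for the largest of all $L$ seasonal effects, which lowers the rate to about $p^{-8/9}$.

Every nearly optimal hyperrectangle in this model is far from balanced. Let $\eta_{(1)}\ge\dots\ge\eta_{(p)}$ denote the ordered miscoverage rates.

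**Corollary 5.** *In the seasonal model of Theorem 4, for every $\epsilon\in(0,1/3)$ there is a $\delta>0$ such that, for all large $p$, every valid hyperrectangle satisfies*

$$\sum_{k>p^{2/3+\epsilon}}\eta_{(k)}\le p^{4/9-\delta}.$$

Since $M_{\rm opt}=p^{4/9+o(1)}$, a hyperrectangle within a factor $p^{o(1)}$ of the optimum places almost all of its miscoverage on a vanishing fraction of the dimensions.

### 4.1 Remarks

Absolute residual scores produce intervals that are symmetric in $Z_j$. If both suprema in Definition 1 are restricted to such intervals, Theorem 3, Corollary 5 and the exponent $1/3$ are unchanged. The upper bounds carry over because their proofs use only centered cubes as balanced hyperrectangles. For the examples, build the unbalanced hyperrectangle at level $\alpha/2$ and intersect it with its mirror image. In particular, Corollary 5 describes the population solution of the objective of Sun and Yu (2024) with these scores. We claim the second-order term in Theorem 4 only for general intervals.

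Exact optimality already fails at $p=4$. Take (1) with $L=2$ and a fixed $\rho\in(0,1)$. For $\eta=\bar\Phi(t)$, let $D(\eta)=\mathbb P(Z_1\le t,Z_3\le t)$. By Lemma 9(iv), the largest balanced miscoverage rate $\gamma$ solves $D(\gamma)^2=1-\alpha$. With $\kappa=\sqrt{(1-\rho)/(1+\rho)}$, differentiation gives

$$D'(\eta)=-2\Phi(\kappa t),\qquad D''(\eta)=2\kappa\, e^{(1-\kappa^2)t^2/2}.$$

For small $\alpha$, therefore, $\log D$ is strictly convex near $\gamma$. Giving the two seasons the rates $\gamma\pm h$, for small $h>0$, preserves $M$ and strictly increases the joint coverage. Both rates can then be raised, so $\Pi>1$.

As in the argument of Sampson and Chan, coverage here is conditional on the covariates and the hyperrectangle is held fixed. Averaging over a random hyperrectangle would make the question trivial. Reporting the empty set with probability $\alpha$, and $\mathbb R^p$ otherwise, is balanced and has total miscoverage $\alpha p$.

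## 5 Bounded Correlations

We next ask how quickly optimality is lost as we move away from independence. Let $\Pi_p(\rho)$ be the supremum of $\Pi$ under GC and $\max_{i\ne j}|\Sigma_{ij}|\le\rho$. Let $\Pi^{S}_p(\rho)$ be the supremum when S is also imposed. Define

$$\theta(r)=\tfrac12\Big\{\sqrt{(1-r)(1+3r)}-(1-r)\Big\},\qquad 0\le r\le1. \tag{3}$$

**Theorem 6.** *For fixed $\rho\in(0,1]$,*

$$\Pi_p(\rho)=p^{\rho+o(1)},\qquad \Pi_p^S(\rho)=p^{\theta(\min\{\rho,\,2/3\})+o(1)} .$$

Every fixed positive correlation can thus cost a power of $p$. For example, $\theta(0.1)\approx0.09$, $\theta(0.5)\approx0.31$ and $\theta(2/3)=1/3$.

The transition occurs when the correlations are of order $1/\log p$. For $\lambda\ge0$ and a standard Normal $U$, let $m_\lambda$ be the unique solution of

$$\mathbb E\exp\big(-m_\lambda\, e^{\sqrt{2\lambda}\,U-\lambda}\big)=1-\alpha .$$

Then $m_0=-\log(1-\alpha)$, and Jensen's inequality gives $m_\lambda>m_0$ for $\lambda>0$.

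**Theorem 7.** *Let $\rho_p\in[0,1]$. If $\rho_p\log p\to\lambda\in[0,\infty)$, then $\Pi_p(\rho_p)$ and $\Pi^S_p(\rho_p)$ both converge to $m_\lambda/m_0$. For an arbitrary sequence $\rho_p$, each of them converges to 1 if and only if $\rho_p\log p\to0$.*

The scale $1/\log p$ and the mixture defining $m_\lambda$ are familiar from the theory of Gaussian extremes (Mittal and Ylvisaker, 1975).

## 6 Volume

The sum of the marginal coverage rates is used as a scale-free substitute for size, so it is natural to compare it with volume. Suppose the errors themselves are Gaussian, that is, GC holds with affine $h_j$. Take the infimum of the volume over valid balanced hyperrectangles, divide it by the infimum over all valid hyperrectangles, and let $V$ be the $p$-th root of the ratio.

**Proposition 8.** *Fix $\rho\in[0,1)$. The supremum of $V$ over Gaussian errors with $\max_{i\ne j}|\Sigma_{ij}|\le\rho$ converges to $(1-\rho)^{-1/2}$. If S is also imposed, it converges to 1.*

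In the model of Theorem 4, balance therefore costs asymptotically nothing in geometric mean side length, although it costs $p^{1/3+o(1)}$ in total miscoverage.

## 7 Conclusion

Balancing the marginal coverage rates and minimizing their sum agree for independent errors and for equicorrelated Gaussian errors with nonnegative correlation. Over Gaussian copulas with bounded correlations, the two totals agree uniformly in the limit exactly when the bound is $o(1/\log p)$. Stationarity limits their ratio to about the cube root of the dimension.

The results bear on both principles. The efficiency argument for balance does not extend to general dependent errors. Minimizing the sum, on the other hand, can concentrate the miscoverage on a small fraction of the dimensions with no first-order gain in geometric mean side length. We have not determined the power of $\log p$ in Theorem 4. Nor do we know whether the exponent $1/3$ persists for Cartesian products of arbitrary Borel sets.

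## 8 Appendix

We use the standard facts that $\bar\Phi(t)e^{t^2/2}$ is decreasing, that it is asymptotic to $1/(t\sqrt{2\pi})$, and that

$$\frac{c}{1+t}\le\bar\Phi(t)\,e^{t^2/2}\le\min\Big\{\frac12,\frac1t\Big\},\qquad t>0. \tag{4}$$

The first lemma collects the published inequalities that we need.

**Lemma 9.** *Let $\xi_1,\dots,\xi_k$ be jointly Gaussian with standard Normal marginals.*

*(i) (Ehrhard, 1983) The function $(t_1,\dots,t_k)\mapsto\Phi^{-1}\{\mathbb P(\xi_j\le t_j\ \forall j)\}$ is concave on $\mathbb R^k$, with values in $[-\infty,\infty)$.*

*(ii) (Slepian, 1962) The probability $\mathbb P(\xi_j\le t_j\ \forall j)$ does not decrease if the correlation matrix is replaced by an entrywise larger one.*

*(iii) (Šidák, 1967) $\mathbb P(|\xi_j|\le t\ \forall j)\ge\prod_j\mathbb P(|\xi_j|\le t)$.*

*(iv) (Isaksson and Mossel, 2012, Theorem 1.2) If all correlations equal $\rho\in[0,1]$, then for Borel sets $A_j$ we have $\mathbb P(\xi_j\in A_j\ \forall j)\le\mathbb P(\xi_j\le t_j\ \forall j)$, where $\Phi(t_j)=\mathbb P(\xi_j\in A_j)$.*

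*(v) (Borell, 1975) If $\mathbb P(\max_j|\xi_j|\le t)\ge1/2$, then $\mathbb P(\max_j|\xi_j|>t+u)\le\bar\Phi(u)$ for $u\ge0$.*

**Proof of Theorem 2.** (a) Let $K(\tau)=\mathbb P(Z_j\le t_j\ \forall j)$, where $t_j=\Phi^{-1}(\tau_j)$. By Lemma 9(iv), a hyperrectangle with marginal coverage rates $\tau$ has joint coverage at most $K(\tau)$. It suffices to show that $K(\tau)\le K(\bar\tau,\dots,\bar\tau)$, where $\bar\tau$ is the mean of the $\tau_j$. For $\rho=1$ this is clear, since $K(\tau)=\min_j\tau_j$.

Let $\rho<1$. On $(0,1)^p$,

$$\partial_1K(\tau)=\mathbb P\big(Z_j-\rho Z_1\le t_j-\rho t_1\ \ \forall j\ge2\big),$$

because $(Z_j-\rho Z_1)_{j\ge2}$ is independent of $Z_1$. This is nonincreasing in $\tau_1$ and nondecreasing in $\tau_2$. So, for $\tau_1<\tau_2$, the symmetry of $K$ gives

$$\partial_1K(\tau_1,\tau_2,\dots)\ge\partial_1K(\tau_2,\tau_1,\dots)=\partial_2K(\tau_1,\tau_2,\dots).$$

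Moving two coordinates toward each other with their sum fixed therefore does not decrease $K$. Finitely many such moves make every coordinate equal to $\bar\tau$. Continuity extends the conclusion to $[0,1]^p$.

(b) Let $A$ be an event of probability $\alpha/2$. Given $A$, let the $Y_j$ be i.i.d. uniform on $[1,2]$. Given $A^c$, let them be i.i.d., each uniform on $[2,3]$ with probability $2/p$ and uniform on $[0,1]$ otherwise.

Let $R$ be valid and balanced, and put $e_j=\mathbb P(Y_j\notin R_j\mid A^c)$. Validity gives

$$1-\alpha\le\alpha/2+(1-\alpha/2)\prod_j(1-e_j),$$

so $\prod_j(1-e_j)>1/3$. Hence some $j$ has $e_j<(\log3)/p<2/p\le1-2/p$. This interval $R_j$ meets both $(0,1)$ and $(2,3)$, so it contains $[1,2]$, and $\eta_j\le e_j$. By balance, $M_{\rm bal}\le\log3$.

Now take $k=\lfloor\alpha p/4\rfloor\ge\alpha p/8$ sides equal to $[0,1]$ and the others equal to $[0,3]$. The joint miscoverage is at most $\alpha/2+2k/p\le\alpha$. The total miscoverage is at least $k\alpha/2\ge\alpha^2p/16$. Finally, $16\log3<18$. ∎

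Part (a) of the next lemma is a non-asymptotic form of the bound of Chen (2026), and we follow the argument of that paper. Part (b) is a standard consequence of Slepian's inequality.

**Lemma 10.** *Let $\xi_1,\dots,\xi_k$ be as in Lemma 9, let $v=\sqrt{2\log k}$, and suppose that $\mathbb P(\max_j\xi_j\le t_0)\ge1-\alpha$.*

*(a) Suppose that $t_0=bv+az$, where $a,b>0$ and $a^2+b^2=1$. If $z\le u\le av/b$, then $\mathbb P(\max_j\xi_j>bv+au)\le\bar\Phi(u)$.*

*(b) If all correlations are at most $\rho\in[0,1]$, then $t_0\ge\sqrt{1-\rho}\,v-C$ for an absolute constant $C$.*

**Proof.** (a) Let $G(u)=\Phi^{-1}\{\mathbb P(\max_j\xi_j\le bv+au)\}$. It is concave by Lemma 9(i), and $G(z)\ge z$ by assumption. At $u_*=av/b$ the threshold is $t_*=v/b$, and $t_*^2-u_*^2=v^2$. The union bound and the monotonicity of $\bar\Phi(t)e^{t^2/2}$ give

$$\mathbb P(\max_j\xi_j>t_*)\le k\bar\Phi(t_*)\le ke^{-v^2/2}\bar\Phi(u_*)=\bar\Phi(u_*).$$

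Thus $G(u_*)\ge u_*$. By concavity, $G(u)\ge u$ on $[z,u_*]$.

(b) Let $U,W_1,\dots,W_k$ be independent standard Normal variables. By Lemma 9(ii),

$$\mathbb P\big(\sqrt\rho\,U+\sqrt{1-\rho}\,\max_jW_j\le t_0\big)>1/2.$$

By (4), $k\bar\Phi(v-1)\to\infty$ as $k\to\infty$. So there is an absolute $C_0$ with $\mathbb P(\max_jW_j>v-C_0)\ge0.7$ for every $k$. Also $\mathbb P(U>-1)>0.8$. The two events occur together with probability greater than $1/2$, which forces $t_0\ge\sqrt{1-\rho}\,v-C_0-1$. ∎

Stationarity enters the upper bounds only through the following use of the standard random covering argument.

**Lemma 11.** *Under GC and S, for every set $J$ of $k\ge1$ dimensions and every $t$,*

$$\mathbb P\Big(\max_{j\le p}|Z_j|>t\Big)\le\frac{3p\log p}{k}\;\mathbb P\Big(\max_{j\in J}|Z_j|>t\Big).$$

**Proof.** In the first case of S, let $J'=(J+h)\cap\{1,\dots,p\}$, with $h$ uniform on $\{-(p-1),\dots,p-1\}$. In the second, let $J'$ be the image of $J$ under a uniformly chosen element of the group. In both cases, each dimension lies in $J'$ with probability greater than $k/(2p)$. For each realization of $J'$, the vector $(Z_j)_{j\in J'}$ is distributed as a subvector of $(Z_j)_{j\in J}$.

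Draw $\lceil2p\log p/k\rceil\le3p\log p/k$ independent copies of $J'$. The expected number of uncovered dimensions is less than 1, so some draw covers them all. Apply the union bound to that cover. ∎

The next lemma is the main step. It turns $k$ large miscoverage rates in any valid hyperrectangle into a valid cube with large total miscoverage. Set

$$T=\sqrt{2\log\{3p(\log p)/\alpha\}},$$

so that $T^2=2\log p+O(\log\log p)$ and $T=\sqrt{2\log p}+o(1)$.

**Lemma 12.** *Assume GC, S and $\max_{i\ne j}|\Sigma_{ij}|\le\rho\le1$. Let $R$ be valid, let $1\le k\le p$, and put $v=\sqrt{2\log k}$ and $u=\sqrt{T^2-v^2}$. There are $a,b\ge0$ with $a^2+b^2=1$ such that*

$$k\,\eta_{(k)}\le\exp\{a^2v^2/2-abvz\}, \tag{5}$$

$$M_{\rm bal}\ge c\,(\log p)^{-3/2}\exp\{(av-bu)_+^2/2\}, \tag{6}$$

$$a^2v^2\le\rho v^2+CT. \tag{7}$$

**Proof.** If $k\eta_{(k)}\le1$, take $a=0$ and $b=1$, and use $M_{\rm bal}\ge\alpha$.

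Otherwise define $t_0$ by $\bar\Phi(t_0)=\eta_{(k)}/2$. Since $\eta_{(k)}\le\alpha$, we have $t_0>z$. By (4),

$$1<k\eta_{(k)}\le\exp\{(v^2-t_0^2)/2\},$$

so $t_0<v$. The intermediate value theorem gives $a,b>0$ with $a^2+b^2=1$ and $t_0=bv+az$. Substituting this in the last display proves (5).

Let $J$ consist of $k$ dimensions with the largest miscoverage rates. For $j\in J$, one of the two tails omitted by $R_j$ has probability at least $\bar\Phi(t_0)$. So there is a sign $\sigma_j$ with $R_j\subseteq\{y:\sigma_jy\le t_0\}$. By validity,

$$\mathbb P\Big(\max_{j\in J}\sigma_jZ_j\le t_0\Big)\ge1-\alpha,$$

and Lemma 10 applies to the variables $\sigma_jZ_j$, whose correlations are at most $\rho$. Part (b) of that lemma gives $bv\ge\sqrt{1-\rho}\,v-C$. As $bv\ge0$, it follows that $b^2v^2\ge(1-\rho)v^2-2Cv$. This proves (7).

If $av\le bu$, then (6) follows from $M_{\rm bal}\ge\alpha$. Suppose that $av>bu$, and let $t=bv+au$. By (4),

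$$2\bar\Phi(u)\le e^{-u^2/2}=\frac{\alpha k}{3p\log p}. \tag{8}$$

In particular $u>z$. Lemma 10(a) and the symmetry of $\boldsymbol Z$ give $\mathbb P(\max_{j\in J}|Z_j|>t)\le2\bar\Phi(u)$. By Lemma 11 and (8), the balanced cube $[-t,t]^p$ is valid. Since $t^2=T^2-(av-bu)^2$, (4) gives

$$M_{\rm bal}\ge2p\bar\Phi(t)\ge\frac{c\,p\,e^{-T^2/2}}{1+T}\,e^{(av-bu)^2/2}.$$

This is (6), because $pe^{-T^2/2}=\alpha/(3\log p)$. ∎

We will combine Lemma 12 with the bound

$$M(R)=\sum_{k=1}^p\frac{k\eta_{(k)}}k\le(1+\log p)\max_kk\eta_{(k)}. \tag{9}$$

We turn to the examples. Let $N_q(\rho)$ be the value of $M_{\rm opt}$ for $q$ Gaussian dimensions with common correlation $\rho$. Write $a=\sqrt\rho$, $b=\sqrt{1-\rho}$ and

$$H_q(t)=\mathbb P\big(aU+b\max_{j\le q}W_j>t\big).$$

By Theorem 2(a), $N_q(\rho)=q\bar\Phi(t)$, where $H_q(t)=\alpha$.

In the seasonal model, the $L$ seasons are independent and each has at least $q=\lfloor p/L\rfloor$ dimensions. Restricting only $q$ dimensions of one season gives

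$$M_{\rm opt}\ge N_q(\rho). \tag{10}$$

By Lemma 9(iv), a balanced hyperrectangle with common miscoverage rate $\bar\Phi(t)$ satisfies

$$\mathbb P(\boldsymbol Z\in R)\le\{1-H_q(t)\}^L\le e^{-LH_q(t)}. \tag{11}$$

**Lemma 13.** *Fix $\rho\in(0,1]$, and let $a=\sqrt\rho$ and $b=\sqrt{1-\rho}$.*

*(a) As $q\to\infty$, $\ \log N_q(\rho)=a^2\log q-abz\sqrt{2\log q}+O(\log\log q)$.*

*(b) If $\rho<1$ and $\ell\in(0,1)$ is fixed, the seasonal model with $L=\lceil p^\ell\rceil$ satisfies*

$$\log M_{\rm opt}\ge a^2(1-\ell)\log p-abz\sqrt{2(1-\ell)\log p}-O(\log\log p),$$

$$\log M_{\rm bal}\le\big(a\sqrt{1-\ell}-b\sqrt\ell\big)^2\log p+O(\log\log p).$$

**Proof.** (a) Let $v=\sqrt{2\log q}$ and $v_-=v-2(\log v)/v$. By (4), $q\bar\Phi(v)\le1/v$ and $q\bar\Phi(v_-)\ge cv$ for large $q$. So $\max_{j\le q}W_j\in[v_-,v]$ with probability $1-O(1/v)$, and

$$\bar\Phi\Big(\frac{t-bv_-}a\Big)-O(1/v)\le H_q(t)\le\bar\Phi\Big(\frac{t-bv}a\Big)+O(1/v).$$

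The solution of $H_q(t)=\alpha$ is therefore $t=bv+az+O\{(\log v)/v\}$. By (4),

$$\log N_q(\rho)=(v^2-t^2)/2+O(\log v)=a^2v^2/2-abvz+O(\log v).$$

(b) The first bound follows from (a) and (10), since $\log q=(1-\ell)\log p+O(1)$.

For the second, define $u'$ and $v'$ by $\bar\Phi(u')=2/L$ and $\bar\Phi(v')=1/q$. If $t\le au'+bv'$, then

$$H_q(t)\ge\mathbb P(U>u')\,\mathbb P\big(\max_{j\le q}W_j>v'\big)\ge\frac2L(1-e^{-1})>\frac1L .$$

By (11), the joint coverage is then below $e^{-1}<1-\alpha$. Hence $M_{\rm bal}\le p\bar\Phi(au'+bv')$. By (4), $u'$ and $v'$ equal $\sqrt{2\ell\log p}$ and $\sqrt{2(1-\ell)\log p}$ up to $O(\log\log p/\sqrt{\log p})$. The bound follows from (4) and the identity

$$1-\big(a\sqrt\ell+b\sqrt{1-\ell}\big)^2=\big(a\sqrt{1-\ell}-b\sqrt\ell\big)^2. \qquad ∎$$

**Proof of Theorem 3.** (a) Let $R$ be valid, and apply Lemma 12 with $\rho=1$ and a $k$ that maximizes $k\eta_{(k)}$. By (5), (9) and (6),

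$$\log_+M(R)\le a^2v^2/2+C\log\log p,\qquad (av-bu)_+^2/2\le\log_+M_{\rm bal}+C\log\log p .$$

The Cauchy–Schwarz inequality gives $av+bu\le T$, so

$$2av\le T+(av-bu)_+ .$$

Combine these inequalities with $T^2/2\le\log p+C\log\log p$ and $\sqrt{x+y}\le\sqrt x+\sqrt y$. Taking the supremum over $R$ gives (2).

(b) Apply Lemma 13(b) with $a^2=1-\ell=(1+\beta)/2$. It gives $M_{\rm opt}\ge p^{(1+\beta)^2/4-o(1)}$ and $M_{\rm bal}\le p^{\beta^2+o(1)}$. The two reverse inequalities now follow from (2), together with $M_{\rm bal}\ge\alpha$ when $\beta=0$. ∎

**Proof of Theorem 4.** The lower bound is Lemma 13(b) with $a^2=2/3$ and $\ell=1/3$. Here $ab\sqrt{2(1-\ell)}=(2/3)^{3/2}$.

For the upper bound, write the quantities in Lemma 12 as $(v,u)=T(\cos\varphi,\sin\varphi)$ and $(a,b)=(\cos\psi,\sin\psi)$, with $\varphi,\psi\in[0,\pi/2]$. Then (5) and (6) give

$$k\eta_{(k)}\le C(\log p)^{3/2}M_{\rm bal}\exp\Big\{\frac{T^2}2f(\varphi,\psi)-zTg(\varphi,\psi)\Big\}, \tag{12}$$

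where

$$f=\cos^2\varphi\cos^2\psi-\{\cos(\varphi+\psi)\}_+^2,\qquad g=\cos\varphi\cos\psi\sin\psi\ge0 .$$

Put $x=\cos(\varphi+\psi)$ and $y=\cos(\varphi-\psi)$, so that $\cos\varphi\cos\psi=(x+y)/2\ge0$. If $x\le0$, then $f\le1/4$. If $x>0$, then

$$\frac13-f=\frac13\sin^2(\varphi-\psi)+\frac34\Big(x-\frac y3\Big)^2 .$$

So $f$ has maximum $1/3$, attained only at $\varphi=\psi=\varphi_0$, where $\cos2\varphi_0=1/3$. Near that point the right side is

$$\tfrac13(\varphi-\psi)^2+\tfrac23(\varphi+\psi-2\varphi_0)^2$$

to second order. By compactness, $f\le1/3-cd^2$ on the whole square, where $d$ is the distance to $(\varphi_0,\varphi_0)$.

The function $g$ is Lipschitz, and $g_0=g(\varphi_0,\varphi_0)=2/(3\sqrt3)$. The exponent in (12) is therefore at most

$$\frac{T^2}6-zTg_0+CTd-\frac c2T^2d^2\le\frac{T^2}6-zTg_0+O(1)=\frac13\log p-(2/3)^{3/2}z\sqrt{\log p}+O(\log\log p).$$

This holds for every $k$ and every valid $R$, so (9) completes the proof. ∎

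**Proof of Corollary 5.** If $k>p^{2/3+\epsilon}$ and $p$ is large, then $\cos^2\varphi=v^2/T^2\ge2/3+\epsilon/2$, whereas $\cos^2\varphi_0=2/3$. So $f\le1/3-2\delta$ for some $\delta>0$ depending only on $\epsilon$. Since $M_{\rm bal}=p^{1/9+o(1)}$, (12) gives $k\eta_{(k)}\le p^{4/9-2\delta+o(1)}$, uniformly in such $k$ and in $R$. Divide by $k$ and sum. ∎

**Proof of Theorem 6.** We first show that, under GC and $\max_{i\ne j}|\Sigma_{ij}|\le\rho$,

$$M_{\rm opt}\le N_{2p}(\rho). \tag{13}$$

If $R_j$ has endpoints $l_j\le r_j$, then up to a null set $\{\boldsymbol Z\in R\}=\{Z_j\le r_j,\ -Z_j\le-l_j\ \forall j\}$. The $2p$ variables $\pm Z_j$ have correlations at most $\rho$. If $R$ is valid, Lemma 9(ii) shows that the same $2p$ thresholds give a valid hyperrectangle for $2p$ dimensions with common correlation $\rho$. Its total miscoverage is $M(R)$, which proves (13). Lemma 13(a) and $M_{\rm bal}\ge\alpha$ now give $\Pi_p(\rho)\le p^{\rho+o(1)}$.

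For the reverse bound, give $\lceil p/2\rceil$ dimensions common correlation $\rho$, and make the others independent. Then $M_{\rm opt}\ge N_{\lceil p/2\rceil}(\rho)=p^{\rho+o(1)}$. A valid balanced miscoverage rate $\gamma$ satisfies $(1-\gamma)^{\lfloor p/2\rfloor}\ge1/2$, so $M_{\rm bal}\le3$.

For the stationary case, fix $(a,b)=(\cos\psi,\sin\psi)$ and define

$$Q(\varphi)=a^2\cos^2\varphi-(a\cos\varphi-b\sin\varphi)^2=2ab\cos\varphi\sin\varphi-b^2\sin^2\varphi .$$

This is the quadratic form of the matrix $\begin{pmatrix}0&ab\\ab&-b^2\end{pmatrix}$, whose largest eigenvalue is $\theta(a^2)$. We have $f=Q$ for $\varphi\le\pi/2-\psi$, and $f$ is nonincreasing in $\varphi$ beyond that point. Hence $f\le\theta(a^2)$. The function $\theta$ is concave with $\theta'(2/3)=0$, so its maximum on $[0,\rho]$ is $\theta_*=\theta(\min\{\rho,2/3\})$.

Take any sequence of distributions in the class, with valid hyperrectangles, and choose $k$ to maximize $k\eta_{(k)}$. By (7), every limit point of $(\varphi,\psi)$ has $\cos\varphi=0$ or $\cos^2\psi\le\rho$. In either case $f\le\theta_*$ at that point. So (9) and (12) give $\Pi^S_p(\rho)\le p^{\theta_*+o(1)}$.

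Conversely, let $a^2=\min\{\rho,2/3\}$. The leading eigenvector $(ab,\theta_*)$ has positive entries, so $Q(\varphi)=\theta_*$ for some $\varphi\in(0,\pi/2)$. Lemma 13(b), with correlation $a^2$ and $\ell=\sin^2\varphi$, gives a seasonal model with $\Pi\ge p^{\theta_*-o(1)}$. ∎

**Proof of Theorem 7.** Let $\rho_p\log p\to\lambda$, and write $a=\sqrt{\rho_p}$ and $b=\sqrt{1-\rho_p}$. If $t/\sqrt{2\log p}\to1$, then $at\to\sqrt{2\lambda}$. The asymptotics of the Normal tail then give, for each real $y$,

$$\frac{\bar\Phi\{(t-ay)/b\}}{\bar\Phi(t)}\to e^{\sqrt{2\lambda}\,y-\lambda}. \tag{14}$$

Also, $1-H_q(t)=\mathbb E\,[1-\bar\Phi\{(t-aU)/b\}]^q$.

Suppose that $\log q/\log p\to1$ and $q\bar\Phi(t)=m$ for a fixed $m>0$. By (14) and bounded convergence,

$$1-H_q(t)\to\mathbb E\exp\big(-me^{\sqrt{2\lambda}\,U-\lambda}\big).$$

The limit is strictly decreasing in $m$, so $N_q(\rho_p)\to m_\lambda$. By Lemma 9(iii), $M_{\rm bal}\ge p\{1-(1-\alpha)^{1/p}\}\to m_0$. Together with (13), this gives $\limsup\Pi_p(\rho_p)\le m_\lambda/m_0$.

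For the lower bound, take the seasonal model with correlation $\rho_p$ and $L=\lceil\log p\rceil$. By (10), $\liminf M_{\rm opt}\ge m_\lambda$. Fix $m>m_0$ and define $t$ by $p\bar\Phi(t)=m$. Since $Lq/p\to1$ and $L\to\infty$, (14) gives

$$L\Big(1-[1-\bar\Phi\{(t-ay)/b\}]^q\Big)\to me^{\sqrt{2\lambda}\,y-\lambda}$$

for each $y$. Fatou's lemma then gives $\liminf LH_q(t)\ge m$. By (11) and the monotonicity of $H_q$, every balanced hyperrectangle with $M(R)\ge m$ has joint coverage at most $e^{-m}+o(1)$, which is eventually below $1-\alpha$. Hence $\limsup M_{\rm bal}\le m_0$ and $\liminf\Pi^S_p(\rho_p)\ge m_\lambda/m_0$. As $\Pi^S_p\le\Pi_p$, both limits follow.

Finally, suppose that $\rho_p\log p$ does not tend to 0. Then $\rho_p\ge\lambda/\log p$ along a subsequence, for some $\lambda>0$. Both suprema are nondecreasing in $\rho$, so along that subsequence they are at least $m_\lambda/m_0-o(1)$, and $m_\lambda/m_0>1$. ∎

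**Proof of Proposition 8.** The scales cancel in $V$, so take $\boldsymbol Y=\boldsymbol Z$. By Lemma 9(i), applied to $(\boldsymbol Z,-\boldsymbol Z)$, averaging the endpoints of a bounded valid hyperrectangle and its mirror image preserves validity. It also preserves volume. In the denominator of $V$ we may therefore consider only valid hyperrectangles $\prod_j[-t_j,t_j]$. Each such $t_j$ is at least $z$.

Let $k=\lceil p/\log p\rceil$, let $J$ index the $k$ smallest $t_j$, and let $t_0=\max_{j\in J}t_j$. Let $s$ be the half-length of the smallest valid centered cube. The union bound gives $s\le T$. Hence

$$\frac{s}{(\prod_jt_j)^{1/p}}\le\Big(\frac Tz\Big)^{k/p}\Big(\frac s{t_0}\Big)^{1-k/p}\le\{1+o(1)\}\max\Big\{1,\frac s{t_0}\Big\}.$$

By Lemma 10(b), $t_0\ge\{\sqrt{1-\rho}-o(1)\}T$. This gives $V\le(1-\rho)^{-1/2}+o(1)$.

Under S, let $u=\sqrt{T^2-2\log k}=O(\sqrt{\log\log p})$. Lemma 9(v), Lemma 11 and (8) give $s\le t_0+u$. Thus $1\le V\le1+o(1)$.

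It remains to attain $(1-\rho)^{-1/2}$ without S. Make $k$ dimensions independent, and give the other $p-k$ common correlation $\rho$. A valid balanced hyperrectangle has miscoverage rate at most $(\log2)/k$ in every dimension, so each side has length at least $\{2-o(1)\}T$.

For comparison, use half-length $T$ in the independent dimensions and $\sqrt{1-\rho}\,T+\sqrt\rho\,\bar\Phi^{-1}(\alpha/6)$ in the others. Write the latter coordinates as $\sqrt\rho\,U+\sqrt{1-\rho}\,W_j$. The joint miscoverage is then at most $2p\bar\Phi(T)+\alpha/3\le\alpha$. The geometric mean side length is $\{2\sqrt{1-\rho}+o(1)\}T$, which gives the matching lower bound. ∎
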